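# Doubly Exponential Worst-Case Bounds for Supervisors That Are Nonblocking Under Every Permitted Sensor Deception Attack

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study supervisors that must keep a discrete event system safe and nonblocking under every sensor deception attack permitted by a given finite attack automaton. The attacker sees the observable events and cannot block the plant. For safety alone, synthesis is known to take single exponential time. We prove that, with nonblockingness, deciding whether a supervisor exists is 2EXPTIME-complete. Hardness holds for a fixed alphabet of six events and a fixed two-state attacker, which only deletes readings of one event and never deletes two in a row. For this attacker, the smallest supervisor has $2^{2^{(1+o(1))n}}$ states in the worst case over $n$-state plants. One exponential suffices if all events are observable, if the attack automaton bounds the total number of deletions, or if it permits deleting every compromised reading without inserting any.

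---

An attacker who edits sensor readings can damage a plant. It can also prevent the plant from ever finishing its task. This paper determines the cost of defending against both threats.

We use the model of Meira-Góes, Lafortune and Marchand [1], in which an automaton describes what is known about the attacker. They build a doubly exponential structure that embeds all supervisors that are safe against this automaton, and they propose selecting from it a supervisor with further properties. In their robot example, the further property is that designated states always remain accessible. They leave open both general selection methods and the reduction of their arena by a state equivalence. For safety alone the second exponential is unnecessary, since the problem reduces to ordinary control under partial observation [2], [3]. We show that it is necessary for the accessibility requirement, when this requirement is imposed under every permitted attack.

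Other work on sensor attacks asks different questions. Conditions for achieving a prescribed language are given in [4], [5]. Su [6] decides the existence of a nonblocking supervisor that no smart attack can lead to damage. Lin, Wang, Chen and Yin [7] characterize nonblocking control under attacks when the closed-loop language is prescribed and must be the same under all attacks. We prescribe no language, and the closed loop may depend on the attack. One could also apply nonblocking synthesis under partial observation [8] to the composition of the plant and the attack automaton. The resulting path to a marked state may, however, need the attacker's cooperation.

The closest results come from verification. Control against all restrictions of an environment was studied in [9]. Chatterjee and Doyen [10] proved 2EXPTIME-completeness for games in which a player, aided by a fully informed partner, faces a partially informed adversary who knows more than the player. For the related operation of universal projection, Haase and Piórkowski [11] gave automata of size $O(n^4)$ whose projections need $\Omega(2^{2^n})$ states. From the literature on such games [10], [12] we borrow the idea of a secretly chosen tape position, tracked by a counter that another player audits. Our upper bound combines knowledge sets, as in [10], with the breakpoint construction of [13].

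Our main contribution is the lower bound. The adversary of [10] has its own moves in an arbitrary game graph. Our attacker is fixed and cannot act on the plant. We show that the safety requirement can force every supervisor to relay to the plant a stream of bits that the attacker chooses and the supervisor cannot read. We then make the plant audit this stream with only $1+o(1)$ states per bit of the counter, which gives the exact leading constant in the top exponent.

Section I fixes notation and Section II states the problem. Section III gives the lower bounds, Section IV the matching synthesis procedure, and Section V three easier cases. Section VI concludes. The longer proofs are in the Appendix.

## I. Preliminaries

A plant is a finite deterministic automaton $G=(X_G,\Sigma,\delta_G,x_0)$ with a partial transition function, critical states $X_{crit}$ and marked states $X_m$. The events are partitioned into controllable and uncontrollable events, $\Sigma_c$ and $\Sigma_{uc}$, and into observable and unobservable events, $\Sigma_o$ and $\Sigma_{uo}$. A control decision is a set $\gamma$ with $\Sigma_{uc}\subseteq\gamma\subseteq\Sigma$.

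A supervisor $R$ has a possibly infinite state set $X_R$, an initial state $\rho_0$, and a decision $\gamma_R(\rho)$ at each state. Its update function $\delta_R:X_R\times\Sigma_o\to X_R$ is extended to strings as usual. As in [1], readings of disabled events are ignored: $\delta_R(\rho,e)=\rho$ if $e\notin\gamma_R(\rho)$.

For $S\subseteq X_G$, the set $UR_\gamma(S)$ consists of the states reachable from $S$ by strings over $\gamma\cap\Sigma_{uo}$. The set $NX_e(S)$ consists of the $e$-successors of $S$. We write $[\varphi]$ for $1$ if $\varphi$ holds and $0$ otherwise. Logarithms are binary.

We use two standard facts.

- 2EXPTIME equals alternating exponential space [14].
- Büchi games on finite graphs are solvable in polynomial time, and the winner has a positional winning strategy computable in that time [15].

## II. Nonblocking Supervisory Control against Deception Attacks

### A. The attacked closed loop

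Let $\Sigma_a\subseteq\Sigma_o$ be the compromised events. For $e\in\Sigma_a$, the symbols $e_d$ and $e_i$ denote its deletion and its insertion. The *responses* to an observable event $e$ are its delivery, written $e$, and, if $e\in\Sigma_a$, its deletion $e_d$.

An *attack automaton* $A$ is a deterministic automaton over $\Sigma_o\cup\{e_d,e_i:e\in\Sigma_a\}$, with states $X_A$ and initial state $\alpha_0$, in which every state has at least one response to every observable event. This is the standing assumption of [1] that the attacker cannot block the plant. We do not treat the relaxation in its Appendix A.

The closed loop $\langle G,R,A\rangle$ is the automaton denoted $G_a\|R_a\|A$ in [1]. It starts at $(x_0,\alpha_0,\rho_0)$. From $(x,\alpha,\rho)$ it has the following transitions, whenever the target is defined.

| Label | Condition | Target |
|---|---|---|
| $e$ | $e\in\gamma_R(\rho)\cap\Sigma_{uo}$ | $(\delta_G(x,e),\alpha,\rho)$ |
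| $e$ | $e\in\gamma_R(\rho)\cap\Sigma_o$ | $(\delta_G(x,e),\delta_A(\alpha,e),\delta_R(\rho,e))$ |
| $e_d$ | $e\in\gamma_R(\rho)\cap\Sigma_a$ | $(\delta_G(x,e),\delta_A(\alpha,e_d),\rho)$ |
| $e_i$ | $e\in\Sigma_a$ | $(x,\delta_A(\alpha,e_i),\delta_R(\rho,e))$ |

The supervisor is *robust* if no reachable state has $x\in X_{crit}$. The closed loop is *nonblocking* if from every reachable state it can reach a state with $x\in X_m$.

### B. Nonblockingness under every attack

**Definition 1.** An *attack permitted by $A$* is an attack automaton $B$, possibly infinite, with $\mathcal L(B)\subseteq\mathcal L(A)$.

**Problem 1.** Given $G$ and a finite attack automaton $A$, find a robust supervisor $R$, if there is one, such that $\langle G,R,B\rangle$ is nonblocking for every attack $B$ permitted by $A$.

We call such an $R$ a *solution*. Robustness against $A$ implies robustness against every permitted attack. Nonblockingness is not inherited in this way, as Example 1 will show.

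**Definition 2.** Let $\Sigma_a=\{b\}$ and $h\ge1$. The attack automaton $D_h$ has states $0,\dots,h$ and starts at $0$. Every delivered event leads to $0$, and $b_d$ leads from $i$ to $i+1$ for $i<h$. There are no other transitions.

Thus $D_h$ deletes at most $h$ readings in a row and inserts nothing.

**Example 1.** Let $a,b$ be controllable and observable. Let $G$ start at $0$ and have the transitions
$$0\xrightarrow{b}1,\qquad 1\xrightarrow{b}1,\qquad 1\xrightarrow{a}2,\qquad 0\xrightarrow{a}3,$$
with $2$ marked and $3$ critical. Let $R$ enable only $b$ until it receives $b$, and then only $a$. It is a solution for every $D_h$.

Now let $A$ be free to deliver or delete each $b$. The loop $\langle G,R,A\rangle$ is still safe and nonblocking, but there is no solution. Indeed, $a$ must be disabled initially, and the attack that deletes every $b$ keeps it disabled forever.

## III. Lower Bounds

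Throughout this section the attack automaton is $D_h$ for a fixed $h\ge1$, and the alphabet is
$$\Sigma_6=\{a,b,c,t_0,t_1,r\},\qquad \Sigma_c=\{a,b\},\qquad \Sigma_{uo}=\{c\},\qquad \Sigma_a=\{b\}.$$
We call $t_0,t_1$ *ticks* and $r$ the *reset*.

### A. The column game

Let $T=\{0,1\}^\ell$ with $\ell\ge1$. A *checker* $C$ is a complete deterministic automaton over $T\times\{0,1\}\times\{0,1\}$, with finite state set $Q_C$, initial state $q_0$, transition function $\delta_C$ and accepting set $F$.

In round $i=0,1,\dots$ of the *column game* $(C,W)$, a writer outputs $w_i\in T$, and then an opponent announces a bit $y_i$. A strategy for the writer is a Moore machine, possibly infinite: its state determines $w_i$ and is updated by $y_i$. The strategy *wins* if, for every sequence $y_0y_1\cdots$ and every column $j\in\{0,\dots,W-1\}$, the checker is in $F$ after some round of the input
$$\big(w_i,\ y_i,\ [\,i\equiv j \bmod W\,]\big)_{i\ge0}.$$
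The third component is the *flag*. The writer is never told $j$.

### B. Definition of the plant

Fix a checker $C$, an even $k\ge2$, and $\mu\ge2$. Put
$$\mu_1=\mu,\qquad \mu_2=\mu+1,\qquad m=\mu_1\mu_2,\qquad \beta=\binom{k}{k/2},\qquad W=\beta^m .$$
A *digit* is a subset of $\{1,\dots,k\}$ of size $k/2$. We identify the digits with the integers modulo $\beta$. As in any constant-weight code, if $Z\ne Z'$ are digits, then some element of $Z$ is missing from $Z'$.

We define a plant $G(C,k,\mu)$ with one critical state, $\mathsf{crit}$, and one marked state, $\mathsf{goal}$. The supervisor will play the writer. The attacker will play the opponent and will also transmit a counter modulo $W$, whose initial value selects the column. Any mistake in the counter opens a path to $\mathsf{goal}$.

**Readers.** Each *node* $v$ listed below has its own *reader*, which decodes $\ell+k+3$ blocks of the form $b^ia$. The first $\ell$ are *command blocks* and the others are *secret blocks*.

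A reader state $(v,\xi,i)$ records the bits $\xi$ decoded so far and the number $i$ of $b$'s in the current block. We identify $v$ with the entry state $(v,\epsilon,0)$. Event $b$ increments $i$, and event $a$ appends a bit to $\xi$ and sets $i=0$, subject to the following table.

| Block | $a$ appends $0$ | $a$ appends $1$ | $a$ leads to $\mathsf{crit}$ | $b$ leads to $\mathsf{crit}$ |
|---|---|---|---|---|
| command | $i=0$ | $2\le i\le 2h+2$ | $i=1$ | $i=2h+2$ |
| secret | $i=1$ | $2\le i\le h+1$ | $i=0$ | $i=h+1$ |

After the last block, $\xi$ is read as a tuple $(w,y,u_1,u_2,Z)$, where $w\in T$, the entries $y,u_1,u_2$ are bits, and $Z\subseteq\{1,\dots,k\}$. The only event now possible, apart from $r$, is $t_y$. It leads to the *successor* specified next.

**Nodes.**

1. *Clock nodes* $K(\iota,g)$, for $\iota\in\{1,2\}$ and $0\le g\le\mu_\iota$. Let $g'=(g\bmod\mu_\iota)+1$. The successor is $K(\iota,g')$ if $u_\iota=[g'=\mu_\iota]$, and $\mathsf{goal}$ otherwise.

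2. *Main nodes* $M(q,\kappa)$, for $q\in Q_C$ and $\kappa\in\{0,1\}$. If $Z$ is not a digit, the successor is $\mathsf{goal}$. Otherwise let $\kappa'=\kappa\cdot[Z=\beta-1]$.
   - If $u_1u_2=0$, the successor is $M(q,\kappa')$.
   - If $u_1u_2=1$, let $q'=\delta_C(q,(w,y,\kappa'))$. The successor is $\mathsf{goal}$ if $q'\in F$, and $M(q',1)$ otherwise.

3. *Launch nodes* $L(\kappa,\lambda)$, for $\kappa\in\{0,1\}$ and $1\le\lambda\le k$. If $Z$ is a digit and $\lambda$ belongs to the digit $Z+\kappa$, the successor is the state $d(\lambda,1)$ defined below. Otherwise the tick transition is omitted.

4. *Test nodes* $V(\lambda)$, for $1\le\lambda\le k$. If $\lambda\notin Z$, the successor is $\mathsf{goal}$. Otherwise the tick transition is omitted.

**Delay states.** For $1\le\lambda\le k$ and $1\le g<m$ there is a single state $d(\lambda,g)$, with no reader. It has self-loops on $a$ and $b$. Both ticks lead from it to $d(\lambda,g+1)$, where $d(\lambda,m)$ means $V(\lambda)$.

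**Remaining transitions.** The unobservable event links entry states as follows:
$$K(1,0)\xrightarrow{c}K(2,0)\xrightarrow{c}M(q_0,1),\qquad M(q,\kappa)\xrightarrow{c}L(\kappa,1)\xrightarrow{c}\cdots\xrightarrow{c}L(\kappa,k).$$
The initial state is $K(1,0)$, and $r$ leads to it from every state except $\mathsf{crit}$.

The plant is deterministic. Each reader has $O(2^{\ell+k})$ states, so
$$|X_G|\le km+O\big(2^{\ell+k}(|Q_C|+\mu+k)\big),\tag{1}$$
with a constant that depends only on $h$.

### C. Properties

Resets divide an execution into *phases*. Ticks divide a phase into *steps* $s=0,1,\dots$, each ending with its tick. Steps $im,\dots,im+m-1$ form *round* $i$.

The *counter sequence with offset* $J\in\{0,\dots,W-1\}$ assigns two kinds of data to step $s=im+g$, where $0\le g<m$:

- the clock bits $u_{\iota,s}=[\mu_\iota\text{ divides }s+1]$;
- the digit $Z_s$ of weight $\beta^g$ in the base-$\beta$ expansion of $(J+i)\bmod W$.

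Since $\mu_1$ and $\mu_2$ are coprime, $u_{1,s}u_{2,s}=1$ exactly in the last step of each round.

Consider any sequence with these clock bits in which every $Z_s$ is a digit. Let $\kappa_s=1$ if all earlier digits in the round of $s$ equal $\beta-1$, and $\kappa_s=0$ otherwise. This is the carry held by a main node at step $s$. By the rule for adding one, the sequence is a counter sequence if and only if
$$Z_{s+m}=Z_s+\kappa_s \pmod\beta\qquad\text{for all }s.\tag{2}$$
If its offset is $J$, then at the end of round $i$ the main nodes give the checker the flag $[J+i\equiv-1\bmod W]$. They therefore run the checker on column $W-1-J$.

The first lemma says that safety forces the supervisor to follow a protocol.

**Lemma 1.** *Let $R$ be robust against $D_h$. Suppose that an execution of $\langle G(C,k,\mu),R,D_h\rangle$ completes a block of a reader, and that $R$ is in state $\rho$ when the block begins.*

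1. *A command block without deletions is $a$ if $b\notin\gamma_R(\rho)$, and $bba$ otherwise.*
2. *A secret block has the form $(b_d)^i\,b\,a$ with $i\ge0$.*

In a secret block the supervisor therefore always receives $ba$, while the plant learns whether the attacker deleted a reading.

**Proposition 1.** *If the writer wins $(C,W)$, then Problem 1 has a solution for $G(C,k,\mu)$ and $D_h$.*

**Proposition 2.** *Let $R$ be robust for $G(C,k,\mu)$ and $D_h$, and suppose that $\mathsf{goal}$ is reachable under every permitted attack. Then the writer has a winning strategy in $(C,W)$ with state set $X_R$.*

Every solution satisfies the hypothesis of Proposition 2.

### D. The bounds

**Theorem 1.** *Fix $h\ge1$, the alphabet $\Sigma_6$ and the attack automaton $D_h$.*

1. *For all sufficiently large $n$, there is a plant with at most $n$ states for which Problem 1 has a solution and every solution has at least*
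$$2^{2^{\,n-O(n\log\log n/\log n)}}$$
*states.*
2. *Deciding whether Problem 1 has a solution is 2EXPTIME-hard.*

*Remark 1.* Proposition 2 uses only reachability of $\mathsf{goal}$ from the initial state. Theorem 1 therefore also holds if, for each permitted attack, nonblockingness is required only of the language of plant strings.

*Remark 2.* The cost comes from the quantifier over attacks. For the plants in part 1, run the supervisor from the proof of Proposition 1 with the constant output $0$. It needs only $O(\log n)$ states and is robust. Its closed loop with $D_h$ itself is nonblocking: after $rcc$, a step without deletions gives $Z=\emptyset$ and reaches $\mathsf{goal}$.

## IV. A Matching Synthesis Procedure

We return to arbitrary $G$ and finite $A$, with insertions allowed. Let $\mathcal P=2^{X_G}\times X_A$. Its elements have the form of the supervisor's positions in the arena of [1], but here they are *obligations*: some state of the set must be able to reach $X_m$.

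Let $p=(S,\alpha)$ and let $\gamma$ be a decision. We call $p$ *done* if $UR_\gamma(S)\cap X_m\ne\emptyset$. For $e\in\gamma\cap\Sigma_o$ and a response $\sigma$ to $e$ that is defined at $\alpha$, put
$$p\cdot\sigma=\big(NX_e(UR_\gamma(S)),\ \delta_A(\alpha,\sigma)\big).$$

For a supervisor $R$ and a pair $(p,\rho)$, we use these notions with $\gamma=\gamma_R(\rho)$. The *$e$-successors* of $(p,\rho)$ are those of $(p\cdot e,\delta_R(\rho,e))$ and $(p\cdot e_d,\rho)$ that are defined. There is always at least one.

A pair has rank $0$ if $p$ is done. It has rank at most $i+1$ if it has rank at most $i$, or if for some $e\in\gamma_R(\rho)\cap\Sigma_o$ all its $e$-successors have rank at most $i$. A pair is *good* if it has finite rank, and *bad* otherwise.

**Lemma 2.** *A robust supervisor $R$ is a solution if and only if $((\{x\},\alpha),\rho)$ is good for every reachable state $(x,\alpha,\rho)$ of $\langle G,R,A\rangle$.*

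**Definition 3.** The *obligation game* has vertices $(E,U,O)$, where $E\subseteq X_G\times X_A$ and $U,O\subseteq\mathcal P$. It starts at $(\{(x_0,\alpha_0)\},\emptyset,\emptyset)$.

Player 1 chooses a decision $\gamma$ and a partial map $\pi$ from $\mathcal P$ to $(\gamma\cap\Sigma_o)\cup\{\mathsf{stop}\}$. Let $\bar E$ be the closure of $E$ under enabled unobservable events, deletions of enabled events, and insertions of disabled events. Write $p\to p\cdot e_d$ when $\pi(p)=e$ and $p\cdot e_d$ is defined. The choice must satisfy:

- **(M1)** No pair in $\bar E$ has a critical plant state.
- **(M2)** $\operatorname{dom}\pi$ includes $U$ and $O$, and contains $(\{x\},\alpha)$ for all $(x,\alpha)\in\bar E$.
- **(M3)** If $\pi(p)=\mathsf{stop}$, then $p$ is done.
- **(M4)** The relation $\to$ stays within $\operatorname{dom}\pi$ and has no cycle.

Player 2 then chooses $e\in\gamma\cap\Sigma_o$. For $Y\subseteq\operatorname{dom}\pi$, let
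$$Y_e=\{p\cdot e:\ p'\to^*p\text{ for some }p'\in Y,\ \pi(p)=e,\ p\cdot e\text{ defined}\}.$$
The next vertex is $(E',U',O')$. Here $E'$ consists of the pairs reached from $\bar E$ by $e$ or $e_i$, and
$$U'=(\operatorname{dom}\pi)_e,\qquad O'=\begin{cases}O_e&\text{if }O\neq\emptyset,\\ U'&\text{if }O=\emptyset.\end{cases}$$
A player who cannot move loses. Player 1 wins an infinite play if $O=\emptyset$ infinitely often.

**Theorem 2.** *Let $G$ have $n$ states, let $A$ be finite, and put $N=|X_A|2^n$. Problem 1 has a solution if and only if Player 1 wins the obligation game. In that case there is a solution with at most $2^{3N}$ states. Existence can be decided, and a solution constructed, in time $\big(2^{|\Sigma|}(|\Sigma|+2)^N\big)^{O(1)}$.*

Let $f_h(n)$ be the largest size of a smallest solution for $D_h$, taken over the plants on $\Sigma_6$ that have at most $n$ states and admit a solution. Theorems 1 and 2 give the following.

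**Corollary 1.** *Existence of a solution to Problem 1 is 2EXPTIME-complete. For every fixed $h\ge1$,*
$$n-O\!\left(\frac{n\log\log n}{\log n}\right)\ \le\ \log\log f_h(n)\ \le\ n+O(1).$$

*Remark 3.* For fixed $\Sigma$ and $A$, the arena of [1] has $O(2^n)$ states. Its product with its observer, on which the solution in [1] is computed, thus has $2^{O(2^n)}$ states. Suppose that a reduced arena is used to solve Problem 1, and that its states serve as supervisor states, as in Algorithm 1 of [1]. By Theorem 1, no such reduction can improve the worst-case top exponent from $n$ to $(1-\varepsilon)n$, for any $\varepsilon>0$.

## V. When One Exponential Suffices

The hard instances have an unobservable event, no bound on the total number of deletions, and a limit on consecutive deletions. Removing any one of these features removes the second exponential.

**Proposition 3.** *Let $G$ have $n$ states and let $A$ be finite. Suppose that one of the following holds:*

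1. *$\Sigma_{uo}=\emptyset$;*
2. *no deletion transition of $A$ lies on a cycle;*
3. *$A$ permits the attack that deletes every compromised reading and inserts nothing.*

*Then Problem 1 can be solved in exponential time. If it has a solution, it has one with at most $2^{3n|X_A|}$ states.*

The all-out attacker of [1] falls under case 3. Prior knowledge about the attacker can only enlarge the set of solutions, but it can make the worst-case size of a smallest solution exponentially larger.

## VI. Conclusion

Requiring nonblockingness under every permitted attack makes robust supervisor synthesis 2EXPTIME-complete. An attacker that never deletes two consecutive readings already forces $2^{2^{(1+o(1))n}}$ supervisor states in the worst case. The doubly exponential scale of [1] is thus avoidable for safety but necessary for this requirement. It remains open to determine the lower-order term in Corollary 1, and to classify all fixed attack automata for which the second exponential is needed.

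## Appendix: Proofs

### Lemma 1

When a block begins, the last observable event, if there is one, was $a$, a tick or a reset. Hence $D_h$ is in state $0$.

Consider a command block without deletions. If $b\notin\gamma_R(\rho)$, it must be $a$. Suppose $b\in\gamma_R(\rho)$. Then $a\notin\gamma_R(\rho)$, since otherwise $b_da$ would reach $\mathsf{crit}$. The block is not $ba$, which also reaches $\mathsf{crit}$. If it began with $bbb$, then $b$ would be enabled at $\rho$, $\delta_R(\rho,b)$ and $\delta_R(\rho,bb)$. The string $((b_d)^hb)^2b$ would then be possible, and its $2h+3$ occurrences of $b$ would reach $\mathsf{crit}$. So the block is $bba$.

In a secret block, $a\notin\gamma_R(\rho)$, because $a$ at count $0$ reaches $\mathsf{crit}$. The block therefore starts with $(b_d)^ib$ for some $i$, and $b\in\gamma_R(\rho)$. If $b$ were enabled at $\delta_R(\rho,b)$, then $(b_d)^hbb$ would reach $\mathsf{crit}$. So the next event is $a$. ∎

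### Proposition 1

Let $\tau$ be a winning strategy.

*The supervisor.* It restarts $\tau$ at every reset and counts ticks modulo $m$. Throughout a round it uses the current output $w$ of $\tau$. When $t_y$ ends the round, it updates $\tau$ with $y$. At the start of every step it begins the following routine, abandoning the previous one if that is unfinished. Only controllable events are listed.

- For each bit of $w$ in turn: if the bit is $0$, enable only $a$ until it is received. If the bit is $1$, enable only $b$ until two $b$'s are received, and then only $a$ until it is received.
- Repeat $k+3$ times: enable only $b$ until it is received, and then only $a$ until it is received.
- Disable both events.

*Robustness.* Only readers have transitions to $\mathsf{crit}$. A reader is entered only at the start of a step, when the routine begins. While the plant is in the reader, each $a$ ends a block for both the plant and the supervisor.

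At most $h$ deletions precede each delivered $b$. So the count in a secret block never exceeds $h+1$, and it is at least $1$ when $a$ is enabled. In a command block for bit $1$, it never exceeds $2h+2$, and it is at least $2$ when $a$ is enabled. For bit $0$ it stays $0$. Thus $\mathsf{crit}$ is unreachable and the reader decodes $w$ correctly. This argument does not use that $\tau$ wins.

*Nonblockingness.* Fix a permitted attack $B$ and a reachable state, and execute $r$. Build an infinite string $\theta$ from $R$ and $B$ alone, as follows.

- When the routine enables $a$, append $a$.
- When it enables $b$, append a response to $b$ that $B$ allows.
- When it is finished, append $t_y$, where $y$ is the bit encoded by the first secret block of the step.

Every block ends, since $B$ deletes at most $h$ readings in a row. Thus $\theta$ assigns a tuple $(w,y,u_1,u_2,Z)$ to every step. Every reader can follow the blocks of a step of $\theta$, and it decodes that tuple. Every delay state can follow any step of $\theta$. Moreover, $c$ is always enabled, and neither $R$ nor $B$ sees it. Hence every route through nodes and delay states that is consistent with these tuples is an execution under $B$. We find one that reaches $\mathsf{goal}$.

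If some clock bit differs from that of the counter sequences, the corresponding clock nodes lead to $\mathsf{goal}$. Otherwise follow the main nodes, and suppose that they never lead to $\mathsf{goal}$. Then every $Z_s$ is a digit. If (2) held, the main nodes would run the checker on a play of $\tau$ and one of the columns, and would reach $\mathsf{goal}$ because $\tau$ wins.

So (2) fails at some $s$. Choose $\lambda$ in the digit $Z_s+\kappa_s$ but not in $Z_{s+m}$. Follow the main nodes to the start of step $s$, and move by $c$-transitions to $L(\kappa_s,\lambda)$. After step $s$ the plant is in $d(\lambda,1)$. At the start of step $s+m$ it is in $V(\lambda)$, and that step leads to $\mathsf{goal}$. ∎

### Proposition 2

*Strategies obtained from $R$.* For $\rho\in X_R$, define $w(\rho)=(z_1,\dots,z_\ell)\in T$ by
$$\rho^{(1)}=\rho,\qquad z_i=[\,b\in\gamma_R(\rho^{(i)})\,],\qquad \rho^{(i+1)}=\delta_R(\rho^{(i)},b^{2z_i}a).$$
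Put $\nu_y(\rho)=\delta_R(\rho^{(\ell+1)},(ba)^{k+3}t_y)$. Consider the Moore machine on $X_R$ that in state $\rho$ outputs $w(\nu_0^{m-1}(\rho))$, and on input $y$ moves to $\nu_y(\nu_0^{m-1}(\rho))$. Let $\tau_\rho$ be this machine started at $\rho$.

Suppose that no $\tau_\rho$ wins. For each $\rho$, fix a sequence $y^\rho$ and a column $j^\rho$ for which the checker never accepts against $\tau_\rho$.

*The attack.* We define an attack $B$, which tracks the state of $R$ from the readings it delivers. In a phase that starts with $R$ in state $\rho$, it assigns the following secret bits to step $s$.

- The bit $y$ is $y^\rho_i$ if $s$ is the last step of round $i$, and $0$ otherwise.
- The data $u_1,u_2,Z$ are those of the counter sequence with offset $W-1-j^\rho$.

The attack identifies the step by counting ticks, and the block by counting $a$'s within the step. It deletes the first $b$ of each secret block whose assigned bit is $1$, and delivers everything else. It never deletes twice in a row, so $D_h$ permits it.

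By Lemma 1, a reader that completes a step under $B$ decodes the assigned secret bits. If $R$ starts that step in $\rho'$, the reader also decodes $w(\rho')$, and $R$ ends the step in $\nu_y(\rho')$. This holds however the plant behaved in earlier delay states.

*The state $\mathsf{goal}$ is unreachable.* Consider a phase that starts at $\rho$, and the three kinds of node that can lead to $\mathsf{goal}$.

- A route through clock nodes starts at step $0$ and receives correct clock bits. It does not reach $\mathsf{goal}$.
- A route through main nodes also starts at step $0$, and receives only digits. Along it, the state of $R$ at the start of each round is the state of $\tau_\rho$. The route therefore runs the checker on the play of $\tau_\rho$ against $y^\rho$, with column $j^\rho$. The checker never accepts.
- A test node $V(\lambda)$ is reached only at the start of a step $s+m$, after step $s$ was read by $L(\kappa_s,\lambda)$. This is because the delay states and $B$ count the same ticks. Then $\lambda$ belongs to $Z_s+\kappa_s=Z_{s+m}$, so the test node does not lead to $\mathsf{goal}$.

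This contradicts the hypothesis, so some $\tau_\rho$ wins. ∎

### Theorem 1

*Part 1.* Take $\ell=1$ and the following five-state checker. At the first flagged round it stores the opponent's bit. At the second it accepts if the writer's output equals that bit, and otherwise it enters a rejecting sink.

A strategy wins exactly when it always gives $w_{W+j}=y_j$ for $0\le j<W$. Such a strategy exists, so Proposition 1 gives a solution. After $W$ rounds, the state of any winning strategy determines $y_0\cdots y_{W-1}$. By Proposition 2, every solution has at least $2^W$ states.

Let $k$ be the largest even integer not exceeding $\frac14\log n$. For $\mu\le\sqrt n$, the last term of (1) is at most $c_hn^{3/4}$ for a constant $c_h$. Let $\mu$ be the largest integer with
$$k\mu(\mu+1)\le n-c_hn^{3/4}.$$
Then $\mu\le\sqrt n$, the plant has at most $n$ states, and $km=n-O(n^{3/4})$. Since $\beta\ge2^k/(k+1)$,
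$$\log W\ \ge\ km\left(1-\frac{\log(k+1)}{k}\right)=n-O\!\left(\frac{n\log\log n}{\log n}\right).$$

*Part 2.* By [14], we may fix a one-tape alternating machine that accepts a 2EXPTIME-complete language and uses at most $2^{P(|v|)}$ cells on input $v$, for a polynomial $P$. We may assume that all its computations halt, and that each nonhalting configuration has two successors, numbered $0$ and $1$.

Take $k=2$ and $\mu=P(|v|)+|v|+2$, so that a configuration fits in $W-1$ cells. Choose a constant $\ell$ large enough to encode in $T$ the tape symbols, the pairs of a state and a tape symbol, and two separators $\#_0,\#_1$. The checker rejects unused codes and performs three tests. A failed test sends it to a rejecting sink.

1. The word begins with a separator, followed by the initial configuration padded with blanks up to the next separator. A separator that closes a segment containing a universal state is $\#_y$, where $y$ is the opponent's bit from the preceding round.
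2. If round $0$ is flagged, then the flagged rounds are exactly those in which a separator is written.
3. Let $i<i'$ be consecutive flagged rounds such that $w_{i+1}$ is not a separator, and let $\#_z$ be the last separator before round $i'+1$. Then $w_{i'+1}$ is the content, in successor number $z$, of a cell holding $w_{i+1}$ with neighbours $w_i$ and $w_{i+2}$. A separator stands for a tape boundary. This test is made in round $i'+1$.

At the first separator after a halting state has been written, the checker accepts if the first such state is accepting and no test has failed. Otherwise it rejects.

Test 1 needs $O(|v|+1)$ states, and everything else needs constant memory. By (1), the plant has polynomial size, and it can be constructed in polynomial time.

If the machine accepts $v$, the writer wins by writing a computation in rows of length $W$. It chooses accepting successors at existential configurations and obeys the opponent at universal ones.

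Conversely, consider any play of a winning strategy. The round in which the checker accepts does not depend on the column, so up to that round all tests succeed for all columns. Test 2 for column $0$ puts the separators at the multiples of $W$. Test 3, taken over all columns, covers every cell of every nonfinal row. Together with Test 1, this shows that the rows form a computation on $v$ that follows the opponent's universal choices and ends in acceptance. If the machine rejected $v$, the opponent could keep every configuration rejecting, which is a contradiction.

By Propositions 1 and 2, a solution exists if and only if the machine accepts $v$. ∎

### Lemma 2

Suppose that the condition holds, and let $B$ be permitted. We prove the following claim by induction on rank.

*If $((S,\alpha),\rho)$ is good, and every string defined from a state $\eta$ of $B$ is defined from $\alpha$ in $A$, then for some $x\in S$ the state $(x,\eta,\rho)$ can reach a marked state in $\langle G,R,B\rangle$.*

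At rank $0$, an enabled unobservable string suffices. At higher rank, take an event $e$ all of whose successors have smaller rank. Some response to $e$ is defined at $\eta$, and hence at $\alpha$. Apply the induction hypothesis to the corresponding successor. It gives a state of $NX_e(UR_\gamma(S))$, where $\gamma=\gamma_R(\rho)$, that can reach $X_m$ after this response. That state is reached from some $x\in S$ by enabled unobservable events followed by the response. This proves the claim.

Every execution under $B$ is also an execution under $A$. Applying the claim to singletons therefore shows that $\langle G,R,B\rangle$ is nonblocking.

Conversely, suppose that an execution reaches $(x,\alpha,\rho)$ and that $((\{x\},\alpha),\rho)$ is bad. Let $\theta$ be the string that $A$ has read. Define $B$ to behave as $A$, except after reading $\theta$. From then on it inserts nothing and keeps track of a bad pair, starting with the given one. For each enabled observable event, it allows only one response, chosen to lead to a bad successor. Such a response exists by the definition of rank. On disabled events, which cannot occur, it reverts to $A$.

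This attack is permitted, and the given execution is possible under it. In every continuation, the plant state lies in $UR_\gamma(S)$, where $S$ and $\gamma$ are the set and the decision of the current bad pair. A bad pair is not done, so no marked state is reached. ∎

### Theorem 2

*From a solution to a winning strategy.* Let $R$ be a solution, possibly infinite. Player 1 maintains a state $\rho$ of $R$, initially $\rho_0$, with two properties: $E\times\{\rho\}$ consists of reachable states of $\langle G,R,A\rangle$, and $(p,\rho)$ is good for all $p\in U\cup O$.

It plays $\gamma_R(\rho)$ and defines $\pi$ on all $p$ for which $(p,\rho)$ is good. At rank $0$ it chooses $\mathsf{stop}$. Otherwise it chooses an event all of whose successors have smaller rank.

All of $\bar E\times\{\rho\}$ is reachable, so robustness gives (M1), and Lemma 2 gives (M2). Condition (M3) is immediate, and (M4) holds because ranks decrease. After Player 2 chooses $e$, both properties hold for $\delta_R(\rho,e)$. While $O$ remains nonempty, its largest rank decreases at every move. Hence $O$ is empty infinitely often in every infinite play.

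*From a winning strategy to a solution.* By [15], take a positional winning strategy. It defines a supervisor $R$ whose states are the vertices reachable under the strategy, with the decisions and transitions of the game. By induction on executions, every reachable state $(x,\alpha,v)$ of $\langle G,R,A\rangle$ has $(x,\alpha)$ in the set $\bar E$ at $v$. By (M1), $R$ is robust. By (M2) and Lemma 2, it remains to show that $(p,v)$ is good whenever $p$ lies in the domain of the map $\pi$ chosen at $v$.

Suppose that such a pair is bad. By (M3), $\pi(p)$ is an event $e$, and some $e$-successor is bad. By (M4) for a deletion, and by (M2) for a delivery, that successor again lies in the domain of the map at its vertex.

Repeating this gives an infinite sequence of bad pairs. By (M4), it contains infinitely many deliveries, so it follows an infinite play consistent with the strategy. Some vertex of this play has $O=\emptyset$. The sequence enters the next vertex at an element of $U'=O'$. By the definition of $O_e$, it then enters every later vertex at an element of that vertex's set $O$. So $O$ is never empty again, which contradicts that the strategy wins.

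*Size.* There are at most $2^{n|X_A|}4^N\le2^{3N}$ vertices. At each, Player 1 has at most $2^{|\Sigma|}(|\Sigma|+2)^N$ choices. The time bound follows from [15]. ∎

### Proposition 3

We use a *singleton version* of ranks and of the game. Obligations have the form $(\{x\},\alpha)$. Together with an event $e$, one chooses a state $x'\in NX_e(UR_\gamma(\{x\}))$, and the successors have $\{x'\}$ as their set. The responses used for obligations may be restricted to a fixed nonempty subset of those defined for each $\alpha$ and $e$. The sets $E$ are still computed from all of $A$.

The proof of Theorem 2 applies with $N=n|X_A|$ and with at most $n|\Sigma|+2$ choices per obligation. It decides in exponential time whether some robust supervisor makes all reachable states good in the singleton sense. If so, it constructs one with at most $2^{3n|X_A|}$ states. It remains to show that this is the right condition in each case.

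*Case 1.* Use all responses. Without unobservable events, the successors of a singleton have sets of size at most one, and a pair with an empty set is bad. So the two notions of goodness agree on singletons, and Lemma 2 applies.

*Case 2.* Use only the *default* response, which is delivery if $A$ allows it and deletion otherwise. A state is then good exactly when it can reach $X_m$ with default responses and no insertions.

This condition is necessary. After any given string, a permitted attack may stop inserting and give only default responses.

For sufficiency, fix a permitted attack and a reachable state, and follow a default path to $X_m$. If the attack refuses a default response, that response is a delivery, and the attack allows the deletion. Take the deletion and start again from the new reachable state. Every string of $A$ contains fewer than $|X_A|$ deletions, so this process reaches $X_m$.

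*Case 3.* Let $B_0$ be the one-state attack that deletes every compromised reading and inserts nothing. A solution for $A$ is a solution for $B_0$.

Conversely, take a solution for $B_0$ and redefine $\delta_R(\rho,e)=\rho$ for all $e\in\Sigma_a$. Under every attack, the pair $(x,\rho)$ now has the same moves as under $B_0$, apart from self-loops. So the modified supervisor is a solution for $A$.

We may therefore replace $A$ by $B_0$. It has exactly one response to each event, and every attack it permits has the same language as $B_0$. Singleton goodness then means that $X_m$ is reachable, which is the required condition. ∎
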